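\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{{\bm e}}
\newcommand{\J}{{\bm J}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fr}{\mathrm{Fr}}

\title[Learning Tensor Ising Models in Total Variation]{Learning Tensor Ising Models in Total Variation: Minimax Rates and the Role of Frustration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well a tensor Ising model on $p$ spins can be learned in total variation from $n$ independent samples, without restricting the order or the strength of its interactions. For every hypergraph with $N$ hyperedges, we show that the minimax risk is $\min\{1,\sqrt{N/n}\}$ up to absolute constants. This answers a question of Liu, Mukherjee and Biswas. For ferromagnets, the number of parameters ceases to govern the rate. The class of all ferromagnets, of all orders and at all temperatures, has $2^p-1$ parameters, yet for fixed small $\varepsilon$ and large $p$, exactly $\Theta(p^3/\varepsilon^4)$ samples are needed to learn it to accuracy $\varepsilon$. For $k$-tensor ferromagnets on an unknown hypergraph, with $3\le k\le p/2$, the answer is $\Theta(p^2\log\binom pk/\varepsilon^4)$. We determine these rates up to absolute constants for all sample sizes. The upper bounds follow from an optimal sparsification theorem: every ferromagnet is within $\varepsilon$ of one with $O(p^2/\varepsilon^2)$ hyperedges. Finally, we determine the rate for models of arbitrary order and given frustration, up to one logarithmic factor.
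\end{abstract}

\maketitle

\section{Introduction}\label{int}

Tensor Ising models describe binary variables that interact in groups. Most of the statistical literature on them concerns their parameters. One line of work estimates a few scalar parameters from a single observation \cite{msb,msw}. Another recovers the interaction structure from many observations, first for pairwise models \cite{rwl,bresler} and then for models of higher order \cite{hkm,km,lmb,ck}. Results of the second kind need assumptions such as sparsity, incoherence, or control of the local fields, because distant parameters can otherwise define almost the same distribution.

No such assumption is needed if the aim is to learn the distribution itself. Devroye, Mehrabian and Reddad \cite{dmr} proved that the minimax total variation risk for pairwise Ising models on a graph with $N$ edges is of order $\min\{1,\sqrt{N/n}\}$. Liu, Mukherjee and Biswas \cite[Remark 1 and Section 5]{lmb} observed that the upper bound extends to hypergraphs, whereas the lower bound relies on concentration of quadratic forms. They asked whether the rate remains optimal for tensor models. (Their formula is printed with $p$ in the denominator. As in \cite{dmr}, the denominator should be the sample size.)

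We prove that it does, for every hypergraph and with constants that do not depend on the order $k$. Hence a dense $k$-tensor model requires about $\binom pk$ samples. Our main result is that this cost disappears when the couplings are nonnegative, as they are for the adjacency tensors that serve as the basic example in \cite{lmb}. About $p^2\log\binom pk$ samples are then necessary and sufficient when $3\le k\le p/2$, and about $p^3$ when all orders are allowed at once. The gain begins only when there are more than $p^2$ hyperedges, so it cannot be seen in total variation for pairwise models. To our knowledge, the previous total variation guarantees covering dense $k$-tensor ferromagnets use $p^{\Omega(k)}$ samples. This includes the guarantee of Klivans and Meka \cite{km}, which assumes bounded width but comes with an efficient algorithm. Our results concern sample size only.

Several earlier ideas are related to ours. Sign constraints are known to act as regularizers in linear regression \cite{sh,mein} and in Gaussian graphical models \cite{sgj}. Maximum likelihood for pairwise ferromagnets is studied in \cite{luz}. Our sparsification argument adapts Maurey's empirical method \cite{pisier} and the importance sampling used for cuts and linear codes \cite{bk,kps}; see Remark \ref{remkps}. The analysis of the penalized likelihood starts from the basic inequality for regularized maximum entropy estimation \cite{dps}. The passage from approximation to estimation is the minimum distance method \cite{yat,dl}, used as in \cite{dmr}.

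\subsection{The Distribution Learning Problem}
Let $\cE$ be a collection of $N\ge1$ distinct nonempty subsets of $[p]:=\{1,\ldots,p\}$, called hyperedges. For $\x\in\{-1,1\}^p$, write $x_\e:=\prod_{i\in\e}x_i$. Let $\U$ be the uniform distribution on $\{-1,1\}^p$. The Ising model with couplings $\J\in\mathbb R^{\cE}$ is
\begin{equation}\label{model}
\p_\J(\x):=\frac{e^{H_\J(\x)}}{2^pZ(\J)},\qquad H_\J(\x):=\sum_{\e\in\cE}J_\e x_\e,\qquad Z(\J):=\E_\U e^{H_\J}.
\end{equation}
If every hyperedge has size $k$, this is the $k$-tensor model of \cite{lmb}, with $J_\e$ equal to $k!$ times the corresponding tensor entry. The minimax risk of a class $\cP$ of distributions is
$$\cR_n(\cP):=\inf_{\widehat P}\ \sup_{P\in\cP}\ \E\,\TV(\widehat P,P),$$
where the infimum is over all estimators based on $n$ independent samples $\x^{(1)},\ldots,\x^{(n)}$ from $P$.

We write $d$ for the largest number of hyperedges containing one vertex. We write $r$ for the dimension of the span of the incidence vectors of the hyperedges over $\mathbb F_2$, so that $1\le r\le p$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Logarithms are natural unless a base is shown.

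\subsection{Model Classes}
We consider the sparse models and the ferromagnets:
$$\cP_m:=\{\p_\J:\ \J\text{ has at most $m$ nonzero entries}\},\qquad \cP_+:=\{\p_\J:\ \J\ge0\}.$$
Thus $\cP_N$ consists of all models on $\cE$. Neither class places a bound on the size of the couplings.

We call $\cE$ \emph{complete} if $\cE=\{\e\subseteq[p]:|\e|\in K\}$ for a set of orders $K\subseteq[p]$ that meets $\{2,\ldots,p-2\}$. Since couplings may vanish, a complete $\cE$ describes an unknown hypergraph. The main examples are $K=\{k\}$ and $K=[p]$.

Finally, the \emph{frustration} of $\J$ is
$$\Fr(\J):=\sum_{\e\in\cE}|J_\e|-\max_\x H_\J(\x).$$
It vanishes exactly when some configuration agrees with the signs of all the nonzero couplings. In particular, it vanishes for ferromagnets.

\subsection{Organization}
Section \ref{thres} states the results and outlines their proofs. The theorems are proved in Section \ref{proofs}, from six lemmas whose proofs are in the appendix. Section \ref{disc} lists some questions that remain open.

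\section{Theoretical Results}\label{thres}

We begin with couplings of arbitrary sign.

\begin{theorem}\label{signed}
For every $\cE$, every $1\le m\le N$ and every $n\ge1$,
$$\cR_n(\cP_m)\asymp\min\left\{1,\sqrt{\frac{m\log(eN/m)}{n}}\right\}.$$
In particular, $\cR_n(\cP_N)\asymp\min\{1,\sqrt{N/n}\}$.
\end{theorem}

The new part of Theorem \ref{signed} is the lower bound, and the case $m=N$ answers the question in \cite{lmb}. To state the rate for ferromagnets, define for $R\ge1$
\begin{equation}\label{psi}
\Psi(R):=\min\left\{1,\ \sqrt{\frac Nn},\ \left[\frac{R^2}{n}\log\left(e+\frac{N}{R\sqrt n}\right)\right]^{1/4}\right\}.
\end{equation}
This has the form of the rate for estimating a normal mean in an $\ell_1$ ball of radius $R$ in $\mathbb R^N$ \cite{dj}. The function $\Psi$ is nondecreasing, and $\Psi(tR)\le\sqrt t\,\Psi(R)$ for $t\ge1$.

\begin{theorem}\label{ferro}
The following hold for every $n\ge1$.

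\noindent (a) For every $\cE$, we have $c\,\Psi(N/d)\le\cR_n(\cP_+)\le C\,\Psi(r)$.

\noindent (b) If $\cE$ is complete, then $\cR_n(\cP_+)\asymp\Psi(p)$.
\end{theorem}

A regular $k$-uniform hypergraph has $N/d=p/k$, so part (a) determines its rate within a factor $C\sqrt k$. The lower bounds use only models whose coupling tensor is a multiple of the adjacency tensor of a subhypergraph.

\begin{corollary}\label{cor}
Let $\cE$ be complete and $0<\varepsilon\le c$. The smallest $n$ with $\cR_n(\cP_+)\le\varepsilon$ satisfies
$$n\asymp\min\left\{\frac N{\varepsilon^2},\ \frac{p^2}{\varepsilon^4}\log\left(e+\frac{N\varepsilon^2}{p^2}\right)\right\}.$$
For fixed $\varepsilon$ and large $p$, this is of order $p^2\varepsilon^{-4}\log\binom pk$ when $K=\{k\}$ with $3\le k\le p/2$, and of order $p^3\varepsilon^{-4}$ when $K=[p]$.
\end{corollary}

The upper bounds come from the following structural result.

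\begin{theorem}\label{sparse}
(a) For every $\J^*\ge0$ and every integer $m\ge1$, there is $\widetilde\J\ge0$ with at most $m$ nonzero entries, all in the support of $\J^*$, such that
$$\KL(\p_{\J^*}\|\p_{\widetilde\J})\le\frac{504\,r^2}{m},\qquad\text{and hence}\qquad \TV(\p_{\J^*},\p_{\widetilde\J})\le\frac{16\,r}{\sqrt m}.$$

\noindent (b) If $\cE$ is complete and $p^2\le m\le cN$, then some member of $\cP_+$ has total variation distance at least $cp/\sqrt m$ from every member of $\cP_m$.
\end{theorem}

The estimator behind Theorem \ref{ferro} searches over sparse supports. A convex program does almost as well, even if the model is misspecified. Put $\lambda:=\log(eN)/n$ and
\begin{equation}\label{mle}
\widehat\J:=\underset{\J\ge0}{\arg\min}\left\{-\frac1n\sum_{i=1}^n\log\p_\J(\x^{(i)})+\lambda\|\J\|_1\right\}.
\end{equation}
The penalty level is the square of the usual lasso level, and involves no unknown quantity.

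\begin{theorem}\label{oracle}
For every $\cE$ and every distribution $P$ on $\{-1,1\}^p$ generating the data,
$$\E\,\KL(P\|\p_{\widehat\J})\le\inf_{\J\ge0}\KL(P\|\p_\J)+17\,r\sqrt{\frac{\log(eN)}{n}}.$$
\end{theorem}

By Pinsker's inequality, $\p_{\widehat\J}$ attains the rate in Theorem \ref{ferro}(b) whenever $N\ge(p\sqrt n)^{1+\gamma}$, with a constant depending only on $\gamma>0$.

Our last result interpolates between Theorems \ref{signed} and \ref{ferro}. When all orders are allowed, every positive distribution on the hypercube has a unique representation \eqref{model}, and therefore a well-defined frustration.

\begin{theorem}\label{frus}
Let $p\ge4$, let $\cE$ consist of all nonempty subsets of $[p]$, and let $\cP^F:=\{\p_\J:\Fr(\J)\le F\}$. For all $F\ge0$ and $n\ge1$,
$$c\,\Psi(p+F)\le\cR_n(\cP^F)\le C\log(en)\,\Psi(p+F).$$
\end{theorem}

In particular, $\cP^F$ can be learned to small constant accuracy from a number of samples polynomial in $p$ if and only if $F$ is at most polynomial in $p$.

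\subsection{Sketch of Proof}
For a ferromagnet, put $q_\e(\J):=1-\E_\J x_\e$. The key estimate is
$$\sum_{\e\in\cE}J_\e\sqrt{q_\e(\J)}\le2r.$$
The standard deviation of $x_\e$ is of order $\sqrt{q_\e(\J)}$. So, once each coupling is measured on the scale at which its statistic fluctuates, every ferromagnet lies in an $\ell_1$ ball of radius $O(p)$. The estimate combines an entropy bound with the fact that doubling all couplings at least squares each $q_\e$. To sparsify, we replace each coupling by an independent scaled Poisson variable with the same mean. The averaged Boltzmann weight is then that of another ferromagnet, so correlation inequalities control the partition function at every temperature.

For the lower bounds, we plant $m$ random hyperedges. The difficulty is to separate different plantings in total variation, since the $L^1$ and $L^2$ norms of a polynomial of high degree need not be comparable. We show instead that any distribution close to the planted model determines a list of $O(m)$ hyperedges containing a fixed fraction of the planted ones. Fano's inequality then applies.

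\begin{remark}\label{remkps}
Khanna, Putterman and Sudan \cite{kps} reduce a weighted system of parity constraints to $\widetilde O(p/\eta^2)$ constraints, preserving the violated weight of every configuration within a factor $1\pm\eta$. The relevant energies of a ferromagnet can be of order $p$, so a direct application needs $\eta$ of order $\varepsilon/p$. It gives $\widetilde O(p^3/\varepsilon^2)$ hyperedges, which would already lead to a polynomial sample bound. The sharp rates need the optimal size $p^2/\varepsilon^2$ of Theorem \ref{sparse}.
\end{remark}

\begin{remark}
Theorem \ref{ferro} also holds for the class of all models on $\cE$ with zero frustration. Such a model becomes a ferromagnet after flipping some spins, and spin flips preserve $\cP_m$. In contrast, one unbounded negative coupling destroys the gain. Letting $J_{\{p\}}\to-\infty$ pins $x_p=-1$, and the remaining spins then have the couplings $J_\e-J_{\e\cup\{p\}}$, whose signs are arbitrary.
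\end{remark}

\section{Proofs of the Main Results}\label{proofs}

We use the Griffiths--Kelly--Sherman (GKS) inequalities \cite{grif,ks} in the following form. For any model \eqref{model} with $\J\ge0$ and any $S\subseteq[p]$, the expectation $\E_\J\prod_{i\in S}x_i$ is nonnegative and is nondecreasing in every coupling. Thus $0<q_\e(\J)\le1$, and $q_\e$ is nonincreasing in every coupling.

Define the strictly convex function
$$A(\J):=\log\E_\U\exp\Big(-\sum_\e J_\e(1-x_\e)\Big),$$
for which $\partial A/\partial J_\e=-q_\e(\J)$. For any distribution $P$, with $\pi_\e:=1-\E_Px_\e\in[0,2]$, we have
\begin{equation}\label{klid}
\KL(P\|\p_\J)=\KL(P\|\U)+\sum_\e J_\e\pi_\e+A(\J).
\end{equation}

\subsection{Some Technical Lemmas}
The first two lemmas concern ferromagnets.

\begin{lem}\label{key}
For every $\J\ge0$, the following hold.

\noindent (a) $\sum_\e J_\e q_\e(\J)\le-A(\J)\le r$.

\noindent (b) $q_\e(2\J)\le q_\e(\J)^2$ for every $\e\in\cE$.

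\noindent (c) $\sum_\e J_\e\sqrt{q_\e(\J)}\le2r$.
\end{lem}

Lemma \ref{key} is proved in Appendix \ref{apkey}. The next lemma allows us to weaken couplings that are almost never violated.

\begin{lem}\label{proj}
Let $P$ be any distribution on $\{-1,1\}^p$ and $\lambda>0$. The minimum
$$V(\lambda):=\min_{\J\ge0}\big\{\KL(P\|\p_\J)+\lambda\|\J\|_1\big\}$$
is attained at a unique $\J^\lambda$, and $q_\e(\J^\lambda)=\pi_\e+\lambda$ whenever $J^\lambda_\e>0$. Moreover,
$$V(\lambda)\le\inf_{\J\ge0}\KL(P\|\p_\J)+5r\sqrt\lambda.$$
\end{lem}

Lemma \ref{proj} is proved in Appendix \ref{approj}. We next convert sparse approximations into estimators.

\begin{lem}\label{mde}
(a) For each $1\le m\le N$, there is an estimator $\widehat P$ such that, for every distribution $P$,
$$\E\,\TV(\widehat P,P)\le3\inf_{Q\in\cP_m}\TV(P,Q)+C\sqrt{\frac{m\log(eN/m)}n}.$$

\noindent (b) Let $\cP\subseteq\cP_N$ and $R\ge1$. Suppose that for each $1\le m\le N$, every member of $\cP$ is within total variation distance $R/\sqrt m+2/n$ of $\cP_m$. Then $\cR_n(\cP)\le C\Psi(R)$.
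\end{lem}

Lemma \ref{mde} is proved in Appendix \ref{apmde}. For the lower bounds, let $\mathcal Q^\pm_{m,\delta}$ be the class of models with exactly $m$ nonzero couplings, each equal to $\pm\delta$. Let $\mathcal Q^+_{m,\delta}$ be the subclass in which they all equal $\delta$. Put $M(\theta):=\E_\U\exp(\theta\sum_\e x_\e)$.

\begin{lem}\label{fano}
There is an absolute constant $c_0\in(0,1/e)$ with the following property. Suppose that an integer $m$ and a number $\delta>0$ satisfy
\begin{equation}\label{fanocond}
1\le m\le c_0N,\qquad m\delta^2\le c_0,\qquad n\delta^2\le c_0\log(N/m).
\end{equation}
Then $\cR_n(\mathcal Q^\pm_{m,\delta})\ge c\delta\sqrt m$. If also $M(2m\delta/N)\le3$, then $\cR_n(\mathcal Q^+_{m,\delta})\ge c\delta\sqrt m$.
\end{lem}

Lemma \ref{fano} is proved in Appendix \ref{apfano}. The condition on $M$ keeps the planted ferromagnet from ordering. It is verified by the next lemma, which is proved in Appendix \ref{apmgf}.

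\begin{lem}\label{mgf}
We have $M(\theta)\le3$ in each of the following cases.

\noindent (a) $\cE$ is arbitrary and $0\le\theta\le\min\{1/(8d),N^{-1/2}\}$.

\noindent (b) $\cE$ is complete with $K\subseteq\{2,\ldots,p-2\}$, and $0\le\theta\le p/(8N)$.
\end{lem}

The last lemma, proved in Appendix \ref{apfr}, replaces Theorem \ref{sparse}(a) in the presence of frustration.

\begin{lem}\label{frapprox}
In the setting of Theorem \ref{frus}, put $B:=p+F+\log n$ and $l:=\lceil\log_2(Bn)\rceil$. For each $1\le m\le N$, every member of $\cP^F$ is within total variation distance $Bl^2/\sqrt m+2/n$ of $\cP_m$.
\end{lem}

\subsection{Couplings of Arbitrary Sign}\label{secsigned}
We prove Theorem \ref{signed}. The upper bound is Lemma \ref{mde}(a).

For the lower bound, first compare $\U$ with a model that has a single nonzero coupling $\delta=1/(2\sqrt n)$. Their total variation distance is $\frac12\tanh\delta$, and the divergence between their $n$-fold products is at most $n\delta^2/2=1/8$. Le Cam's two-point bound gives
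\begin{equation}\label{twopoint}
\cR_n(\cP_1\cap\cP_+)\ge c/\sqrt n.
\end{equation}
When $N$ is bounded by an absolute constant, this proves the lower bounds in Theorems \ref{signed}, \ref{ferro} and \ref{frus}. In proving those bounds we may therefore assume $N\ge1/c_0$.

Let $m':=\min\{m,\lfloor c_0N\rfloor\}$. Then $m'\ge c_0m/2$ and $N/m'\ge\max\{e,N/m\}$, so $\log(N/m')\ge\frac12\log(eN/m)$. Lemma \ref{fano}, applied with $m'$ and
$$\delta^2:=c_0\min\left\{\frac1{m'},\frac{\log(N/m')}n\right\},$$
completes the proof of Theorem \ref{signed}.

\subsection{Sparsifying a Ferromagnet}
We prove Theorem \ref{sparse}(a). We may assume $\J^*\ne0$ and replace $\cE$ by the support of $\J^*$, since this does not increase $r$. Put $P:=\p_{\J^*}$. By \eqref{klid} and Lemma \ref{key}(a), we have $\KL(P\|\U)\le-A(\J^*)\le r$. Hence $\widetilde\J=0$ works if $m<24r$.

Otherwise, set $\eta:=24r/m\le1$, and let $\J:=\J^\lambda$ be given by Lemma \ref{proj} with $\lambda=\eta^4$. Then
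\begin{equation}\label{step1}
\KL(P\|\p_\J)\le5r\eta^2\le5r\eta.
\end{equation}
All sums below run over the support of $\J$. There, Lemmas \ref{proj} and \ref{key}(b) give $\eta^4\le q_\e(\J)\le q_\e(\J/4)^4$, so
$$\delta_\e:=\frac{\eta}{2q_\e(\J/4)}\le\frac12.$$
Let $Y_\e$ be independent Poisson variables with means $J_\e/\delta_\e$. Put $\widetilde J_\e:=\delta_\e Y_\e$ on the support of $\J$, and $\widetilde J_\e:=0$ elsewhere. Then $\E\widetilde\J=\J$. By Lemma \ref{key}(a) applied to $\J/4$, the expected number of nonzero entries of $\widetilde\J$ is at most
\begin{equation}\label{size}
\sum_\e\frac{J_\e}{\delta_\e}=\frac2\eta\sum_\e J_\e q_\e(\J/4)\le\frac{8r}\eta=\frac m3.
\end{equation}

Next, $\E e^{-2\widetilde J_\e}=e^{-2J'_\e}$, where
$$J'_\e:=J_\e\,\frac{1-e^{-2\delta_\e}}{2\delta_\e}\qquad\text{satisfies}\qquad \frac{J_\e}2\le(1-\delta_\e)J_\e\le J'_\e\le J_\e.$$
Set $J'_\e:=0$ off the support of $\J$. Since $1-x_\e\in\{0,2\}$, independence gives $\E e^{A(\widetilde\J)}=e^{A(\J')}$. By Jensen's inequality and the convexity of $A$,
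$$\E A(\widetilde\J)-A(\J)\le A(\J')-A(\J)\le\sum_\e(J_\e-J'_\e)\,q_\e(\J').$$
The GKS inequalities and Lemma \ref{key}(b) give $q_\e(\J')\le q_\e(\J/2)\le q_\e(\J/4)^2$. The last sum is therefore at most
$$\sum_\e J_\e\delta_\e\, q_\e(\J/4)^2=\frac\eta2\sum_\e J_\e q_\e(\J/4)\le2r\eta.$$
Together with \eqref{klid} and \eqref{step1}, this yields $\E\,\KL(P\|\p_{\widetilde\J})\le7r\eta$.

By \eqref{size} and Markov's inequality, with probability at least $1/3$ the vector $\widetilde\J$ has at most $m$ nonzero entries and satisfies $\KL(P\|\p_{\widetilde\J})\le21r\eta=504r^2/m$. Pinsker's inequality gives the bound in total variation.

\subsection{The Minimax Rate for Ferromagnets}\label{secferro}
The upper bounds in Theorem \ref{ferro} follow from Theorem \ref{sparse}(a) and Lemma \ref{mde}(b) with $R=16r$.

For the lower bounds, fix $R\ge1$, let $L:=\log(e+N/(R\sqrt n))$, and choose
\begin{equation}\label{choice}
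m:=\max\left\{1,\Big\lfloor c_0\min\big\{N,R\sqrt{n/L}\big\}\Big\rfloor\right\},\qquad \delta^2:=\frac{c_0}{256}\min\left\{\frac1m,\frac Ln\right\}.
\end{equation}
Then $m\le c_0N$ and $m\le R\sqrt n$. Hence $N/m\ge\max\{e,N/(R\sqrt n)\}$, which gives $\log(N/m)\ge L/2$. Thus \eqref{fanocond} holds. Moreover,
\begin{equation}\label{choice2}
m\delta\le\frac{\min\{R,\sqrt N\}}{16}\qquad\text{and}\qquad \delta\sqrt m\ge c\,\Psi(R).
\end{equation}
For the first inequality, use $m\delta\le\sqrt m/16$, together with $m\le R\sqrt{n/L}$ when $m>1$. For the second, use $m\ge\frac{c_0}2\min\{N,R\sqrt{n/L}\}$ and $L\ge1$.

With $R=N/d$, Lemma \ref{mgf}(a) and \eqref{choice2} give $M(2m\delta/N)\le3$. Lemma \ref{fano} then proves part (a).

For part (b), let $\cE'$ be obtained from $\cE$ by deleting the hyperedges of sizes $1$, $p-1$ and $p$. At most $2p+1$ hyperedges are deleted and at least $\binom p2$ remain, so $N':=|\cE'|\ge2N/5$. Replacing $N$ by $N'$ changes $\Psi$ by at most a constant factor. Apply the preceding argument to $\cE'$ with $R=p$, using Lemma \ref{mgf}(b). This completes the proof of Theorem \ref{ferro}.

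\begin{proof}[Proof of Corollary \ref{cor}]
The last two terms in the definition of $\Psi(p)$ decrease with $n$. The first of them equals $\varepsilon$ at $n=N/\varepsilon^2$. The second equals $\varepsilon$ at $n=tp^2/\varepsilon^4$, where $t=\log(e+u/\sqrt t)$ and $u:=N\varepsilon^2/p^2$. This equation gives $1\le t\le\log(e+u)$, and substituting the upper bound back into it gives $t\asymp\log(e+u)$. Changing $\varepsilon$ by a constant factor changes both sample sizes by a constant factor, so Theorem \ref{ferro}(b) gives the formula. In the two special cases $N\ge\binom p3$, so $\log(e+u)\asymp\log N$ for large $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}(b)]
Let $\Delta$ be the supremum over $\cP_+$ of the distance to $\cP_m$. Let $T\ge1/c_0$ be a large absolute integer constant. Set
$$m':=Tm,\qquad\delta:=\frac p{16m'},\qquad n:=\big\lfloor c_0\delta^{-2}\log(N'/m')\big\rfloor.$$
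If the constant in the hypothesis is small enough, then $m'\le c_0N'$. Also $\varepsilon^2:=m'\delta^2=p^2/(256Tm)\le c_0$, which implies $n\ge1$. Apply Lemmas \ref{fano} and \ref{mgf}(b) to $\cE'$, and Lemma \ref{mde}(a) to $\cE$. With constants independent of $T$, we obtain
$$c\varepsilon\le\cR_n(\cP_+)\le3\Delta+C\sqrt{\frac{m\log(eN/m)}n}\le3\Delta+C\varepsilon\sqrt{\frac{\log(eT)}T}.$$
For $T$ large enough, the last term is at most $c\varepsilon/2$. Hence $\Delta\ge c\varepsilon/6$, which is of order $p/\sqrt m$.
\end{proof}

\subsection{The Penalized Likelihood Estimator}
We prove Theorem \ref{oracle}. Let $\widehat\pi_\e:=1-\frac1n\sum_ix^{(i)}_\e$. The estimator \eqref{mle} is the minimizer in Lemma \ref{proj} for the empirical distribution. Hence $q_\e(\widehat\J)=\widehat\pi_\e+\lambda$ on its support, and Lemma \ref{key}(c) gives
\begin{equation}\label{selfb}
\sum_\e\widehat J_\e\sqrt{\widehat\pi_\e+\lambda}\le2r.
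\end{equation}
Let $\J^\lambda$ and $V(\lambda)$ refer to $P$. Comparing the objective in \eqref{mle} at $\widehat\J$ and at $\J^\lambda$, and using \eqref{klid}, we get
$$\KL(P\|\p_{\widehat\J})\le V(\lambda)+\sum_\e(\widehat J_\e-J^\lambda_\e)(\pi_\e-\widehat\pi_\e).$$
The terms containing the deterministic vector $\J^\lambda$ have mean zero. By \eqref{selfb},
\begin{equation}\label{basic}
\E\,\KL(P\|\p_{\widehat\J})\le V(\lambda)+2r\,\E W,\qquad W:=\max_\e\frac{D_\e}{\sqrt{\widehat\pi_\e+\lambda}},
\end{equation}
where $D_\e:=\max\{\pi_\e-\widehat\pi_\e,0\}$.

Put $T:=\max_\e nD_\e^2/(4\pi_\e)$, with $0/0:=0$. The variable $n\widehat\pi_\e/2$ is binomial with parameters $n$ and $\pi_\e/2$. The Chernoff bound for its lower tail gives $\p(T>t)\le Ne^{-t}$, so $\E T\le\log(eN)=n\lambda$. The inequality $D_\e^2\le4T(\widehat\pi_\e+D_\e)/n$ implies $D_\e\le2\sqrt{T\widehat\pi_\e/n}+4T/n$. Therefore
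$$\E W\le2\,\E\sqrt{T/n}+\frac{4\,\E T}{n\sqrt\lambda}\le6\sqrt\lambda.$$
Theorem \ref{oracle} now follows from \eqref{basic} and Lemma \ref{proj}.

\subsection{Models with Bounded Frustration}
We prove Theorem \ref{frus}. If $F\le p$, the lower bound follows from Theorem \ref{ferro}(b), since $\cP_+\subseteq\cP^F$. If $F>p$, use \eqref{choice} with $R=F$. Since $\max_\x H_\J(\x)\ge0$, every member of $\mathcal Q^\pm_{m,\delta}$ has frustration at most $m\delta\le F$. Lemma \ref{fano} and \eqref{choice2} then give the lower bound.

If $n\le(p+F)^2$ or $n\ge N^2$, then $\Psi(p+F)=\min\{1,\sqrt{N/n}\}$, and the upper bound follows from Theorem \ref{signed}. Otherwise $(p+F)^2<n<4^p$, so the quantities in Lemma \ref{frapprox} satisfy $B\le3(p+F)$ and $l\le C\log n$. Lemmas \ref{frapprox} and \ref{mde}(b) give
$$\cR_n(\cP^F)\le C\Psi(Bl^2)\le Cl\,\Psi(p+F),$$
which completes the proof.

\section{Discussion}\label{disc}
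With unrestricted signs, every parameter of a tensor Ising model contributes to the cost of learning it, whatever the order and the hypergraph. Without frustration, the cost is polynomial in the number of spins, even for dense models of unbounded order at low temperature. For an unknown hypergraph, both rates are now known up to absolute constants.

Three questions remain. First, the bounds in Theorem \ref{ferro}(a) can be far apart for irregular hypergraphs, and we do not know which parameter gives the ferromagnetic rate in general. Second, we do not know whether the logarithm in Theorem \ref{frus} is ever needed; it is not needed when $F=0$. Third, although \eqref{mle} is convex, it involves the partition function. It would be interesting to know whether, for fixed $k\ge3$, the rate in Theorem \ref{ferro}(b) can be attained in polynomial time.

\appendix

\section{Proof of Lemma \ref{key}}\label{apkey}
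The equations $x_\e=1$, $\e\in\cE$, hold simultaneously on a fraction $2^{-r}$ of the hypercube. Hence $A(\J)\ge-r\log2\ge-r$. By convexity, $0=A(0)\ge A(\J)+\sum_\e J_\e q_\e(\J)$. This proves (a).

For (b) we use two copies of the system, a classical device for correlation inequalities \cite{gin}. Fix $\e$. For $s,t\ge0$, consider the ferromagnet on $2p$ spins with Hamiltonian
$$H_\J(\x)+H_\J(\y)+s\,x_\e y_\e+t\sum_{i=1}^px_iy_i,$$
and let $\mu(s,t)$ be the mean of $x_\e$ under it. By the GKS inequalities, $\mu(s,t)$ is nondecreasing in $t$. As $t\to\infty$, the measure concentrates on $\x=\y$, and the law of $\x$ tends to $\p_{2\J}$. Thus $\E_{2\J}x_\e\ge\mu(s,0)$ for every $s$.

As $s\to\infty$, the value $\mu(s,0)$ tends to the mean of $x_\e$ under $\p_\J\otimes\p_\J$ conditioned on $x_\e=y_\e$. Writing $b:=\E_\J x_\e$, we obtain
$$\E_{2\J}x_\e\ge\frac{(1+b)^2-(1-b)^2}{(1+b)^2+(1-b)^2}=\frac{2b}{1+b^2}.$$
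Hence $q_\e(2\J)\le(1-b)^2/(1+b^2)\le q_\e(\J)^2$, which is (b).

Finally, (b) and (a), both applied to $\J/2$, give
$$\sum_\e J_\e\sqrt{q_\e(\J)}\le\sum_\e J_\e q_\e(\J/2)\le2r.$$

\section{Proof of Lemma \ref{proj}}\label{approj}
The objective is continuous, strictly convex and at least $\lambda\|\J\|_1$, so it has a unique minimizer. By \eqref{klid}, its derivative in $J_\e$ is $\pi_\e+\lambda-q_\e(\J)$. This vanishes at $\J^\lambda$ when $J^\lambda_\e>0$.

In particular, $q_\e(\J^\lambda)\ge\lambda$ on the support of $\J^\lambda$. Lemma \ref{key}(c) then gives $\|\J^\lambda\|_1\le2r/\sqrt\lambda$, and so
$$V(2\lambda)\le V(\lambda)+\lambda\|\J^\lambda\|_1\le V(\lambda)+2r\sqrt\lambda.$$
As $\lambda\downarrow0$, the value $V(\lambda)$ decreases to $\inf_{\J\ge0}\KL(P\|\p_\J)$. Apply the last display at $\lambda/2,\lambda/4,\ldots$ and add. Since $2\sum_{j\ge1}2^{-j/2}<5$, the lemma follows.

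\section{Proof of Lemma \ref{mde}}\label{apmde}
Let $v\ge1$ be an upper bound on the VC dimension of the sets $\{\x:Q(\x)>Q'(\x)\}$ with $Q,Q'\in\cP_m$. For every $P$, the minimum distance estimator satisfies
$$\E\,\TV(\widehat P,P)\le3\inf_{Q\in\cP_m}\TV(P,Q)+C\sqrt{v/n};$$
see \cite[Chapters 4 and 6]{dl}. Each of these sets has the form $\{\x:\sum_{\e\in S}a_\e x_\e>a_0\}$ with $|S|=s:=\min\{2m,N\}$. For fixed $S$, such sets have VC dimension at most $s+1$. If $u\ge s+1$ points are shattered, then Sauer's lemma and a union over $S$ give
$$2^u\le\left(\frac{eN}s\right)^s\left(\frac{eu}{s+1}\right)^{s+1}.$$
Hence $u\le Cm\log(eN/m)$, which proves (a).

For (b), the bounds $1$ and $C\sqrt{N/n}$ always hold. With $L:=\log(e+N/(R\sqrt n))$, it remains to prove the bound $C(R^2L/n)^{1/4}$. We may assume $R^2L\le n$. Then $R\sqrt{n/L}\ge1$, so $m:=\lceil R\sqrt{n/L}\,\rceil\le2R\sqrt{n/L}$. If $m>N$, then $N/n\le2R\sqrt{L/n}$, and we are done. Otherwise $\log(eN/m)\le1+\frac12\log L+L\le3L$, and (a) gives
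$$\cR_n(\cP)\le\frac{3R}{\sqrt m}+\frac6n+C\sqrt{\frac{mL}n}\le C\left(\frac{R^2L}n\right)^{1/4}.$$

\section{Proof of Lemma \ref{fano}}\label{apfano}
Put $a:=m/N$ and $\varepsilon:=\delta\sqrt m$. The absolute constants $c_1,c_2,c_3\in(0,1)$ below do not depend on $c_0$, which is chosen last.

\smallskip
\noindent\emph{Step 1: the prior.}
Partition $\cE$ into $m$ groups, each of size at least $\lfloor N/m\rfloor\ge1/(2a)$. Independently, choose $\e_j$ uniformly from the $j$th group. For $\mathcal Q^\pm_{m,\delta}$, let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs. For $\mathcal Q^+_{m,\delta}$, let them all equal $1$. Define $\J$ by
$$H_\J(\x)=\delta\sum_{j=1}^m\sigma_jx_{\e_j}.$$
The functions $x_\e$ are centered and orthonormal under $\U$, so $\E_\U H_\J^2=\varepsilon^2$.

Let $\bar H$ be the prior mean of $H_\J$. It is zero in the signed case. In the other case, its coefficients lie in $[0,2a\delta]$ and sum to $m\delta$. In both cases $\E_\U\bar H^2\le2a\varepsilon^2$. We also have $\E_\U e^{\bar H}\le3$. In the ferromagnetic case, this holds because $Z$ is nondecreasing in nonnegative couplings and $M(2a\delta)\le3$. Hoeffding's lemma, applied for each fixed $\x$, now gives
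\begin{equation}\label{annealed}
\E Z(\J)\le e^{\varepsilon^2/2}\,\E_\U e^{\bar H}\le5.
\end{equation}

Changing one pair $(\e_j,\sigma_j)$ changes $H_\J$ by a function with values in $[-2\delta,2\delta]$. By Hoeffding's lemma, the divergence between the two resulting models is at most $2\delta^2$. Since the pairs are independent, the mutual information $I$ between $\J$ and the sample is at most the sum over $j$ of the information about the $j$th pair given all the others. Hence
\begin{equation}\label{info}
I\le2nm\delta^2.
\end{equation}

\noindent\emph{Step 2: good parameters.}
Let $\x,\y$ be uniform, independent of each other and of $\J$. Put
$$D:=H_\J(\x)-H_\J(\y),\qquad\bar D:=\bar H(\x)-\bar H(\y).$$
Given $\x$ and $\y$, the difference $D-\bar D$ is a sum of $m$ independent centered terms, each bounded by $4\delta$. Therefore $\E(D-\bar D)^4\le C\varepsilon^4$. Also
$$\E(D-\bar D)^2=\E D^2-\E\bar D^2\ge(2-4a)\varepsilon^2\ge\varepsilon^2.$$
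The Paley--Zygmund inequality gives $\p(|D-\bar D|\ge\varepsilon/2)\ge8c_1$ for an absolute constant $c_1$.

By Chebyshev's inequality, $\p(|\bar D|>\varepsilon/4)\le64a$ and $\p(|H_\J(\x)|>1)\le\varepsilon^2$. If $c_0$ is small, it follows that the event
$$\mathcal A:=\big\{|D|\ge\varepsilon/4,\ |H_\J(\x)|\le1,\ |H_\J(\y)|\le1\big\}$$
has probability at least $4c_1$. Call $\J$ \emph{good} if $\p(\mathcal A\mid\J)\ge c_1$ and $Z(\J)\le5/c_1$. The first condition has prior probability at least $3c_1$. By \eqref{annealed}, the second fails with probability at most $c_1$. Hence
\begin{equation}\label{good}
\p(\J\text{ is good})\ge2c_1.
\end{equation}

\noindent\emph{Step 3: a nearby distribution reveals many planted hyperedges.}
Let $\tau(t):=\max\{-1,\min\{1,t\}\}$. For a density $g$ with respect to $\U$, define
$$T_g(\x,\y):=\tau\left(\frac{g(\x)-g(\y)}\varepsilon\right).$$
Fix a good $\J$, and let $f:=e^{H_\J}/Z(\J)$. Expectations in this paragraph and the next are over $\x$ and $\y$. The product $T_fD$ is nonnegative everywhere. On $\mathcal A$, we have $|f(\x)-f(\y)|\ge c_1\varepsilon/(20e)$. Hence
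$$\E[T_fD]\ge4c_2\varepsilon,\qquad\text{where } c_2:=\frac{c_1^2}{320e}.$$

Put $c_3:=c_2^2/4$. Let $Q$ have density $g$, and suppose $\TV(Q,\p_\J)\le c_3\varepsilon$. Since $\tau$ is $1$-Lipschitz, $\E|T_f-T_g|\le4c_3$, and so $\E(T_f-T_g)^2\le8c_3$. As $\E D^2=2\varepsilon^2$, the Cauchy--Schwarz inequality gives $\E[T_gD]\ge2c_2\varepsilon$. Define
$$G(\x):=\E_\y T_g(\x,\y),\qquad G_\e:=\E_\U[G(\x)x_\e].$$
These depend only on $Q$, and $\sum_\e G_\e^2\le1$. The antisymmetry of $T_g$ gives $\E[T_gD]=2\,\E_\U[GH_\J]$. Consequently,
\begin{equation}\label{corr}
\sum_{j=1}^m|G_{\e_j}|\ge c_2\sqrt m.
\end{equation}

Consider the list $\mathcal L_Q:=\{\e:|G_\e|\ge c_2/(2\sqrt m)\}$, which has at most $4m/c_2^2$ members. The hyperedges outside the list contribute at most $c_2\sqrt m/2$ to \eqref{corr}. By the Cauchy--Schwarz inequality, the number $Y$ of indices $j$ with $\e_j\in\mathcal L_Q$ is therefore at least $y:=c_2^2m/4$.

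Now fix $Q$ and draw $\J$ from the prior. Then $Y$ is a sum of independent indicators, with $\E Y\le2a|\mathcal L_Q|\le8am/c_2^2$. For small $c_0$, the Chernoff bound gives
\begin{equation}\label{ball}
\p\big(\J\text{ is good},\ \TV(Q,\p_\J)\le c_3\varepsilon\big)\le\p(Y\ge y)\le\left(\frac{32ea}{c_2^4}\right)^y\le a^{y/2}.
\end{equation}

\noindent\emph{Step 4: Fano's inequality.}
We use the following form of Fano's inequality, which is the data processing inequality for an indicator (see, for example, \cite{cgz}). If an event has probability at most $\beta<1$ when the parameter and the sample are drawn independently from their marginals, then its probability under their joint law is at most $(I+\log2)/\log(1/\beta)$.

For any estimator $\widehat P$, the bounds \eqref{info} and \eqref{ball} thus give
$$\p\big(\J\text{ is good},\ \TV(\widehat P,\p_\J)\le c_3\varepsilon\big)\le\frac{8(2n\delta^2+1)}{c_2^2\log(1/a)}\le\frac8{c_2^2}\left(2c_0+\frac1{\log(1/c_0)}\right).$$
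For small $c_0$, the right side is at most $c_1$. By \eqref{good}, the loss then exceeds $c_3\varepsilon$ with probability at least $c_1$. So the Bayes risk, and hence the minimax risk, is at least $c_1c_3\varepsilon$.

\section{Proof of Lemma \ref{mgf}}\label{apmgf}
(a) Call $\mathcal F\subseteq\cE$ \emph{even} if it covers every vertex an even number of times, and call a minimal nonempty even set a \emph{circuit}. Expanding $e^{\theta x_\e}=\cosh\theta\,(1+x_\e\tanh\theta)$ gives
$$M(\theta)=(\cosh\theta)^N\sum_{\mathcal F\text{ even}}(\tanh\theta)^{|\mathcal F|}\le\exp\Big(\frac{N\theta^2}2+\sum_{\mathcal C\text{ circuit}}\theta^{|\mathcal C|}\Big),$$
because every even set is a disjoint union of circuits.

A circuit has at least three hyperedges. There are at most $Nd^{j-2}$ circuits with $j$ hyperedges. Indeed, the first hyperedge can be chosen in $N$ ways. Until the circuit is finished, some vertex is covered an odd number of times, and the circuit contains a further hyperedge through the smallest such vertex. This leaves at most $d$ choices at each step, and the last hyperedge is determined by the others. Since $d\theta\le1/8$, the sum over circuits is at most $N\theta^2/7$. Thus $M(\theta)\le e^{N\theta^2}\le3$.

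\smallskip
\noindent (b) Let $\kappa_k(\x)$ be the average of $x_\e$ over all sets of size $k$. Then $N^{-1}\sum_\e x_\e$ is a convex combination of the $\kappa_k$ with $k\in K$. By Jensen's inequality, it suffices to show that $\E_\U\exp(p|\kappa_k|/8)\le3$ for $2\le k\le p-2$. Taking complements gives $|\kappa_k|=|\kappa_{p-k}|$, so we may assume $k\le p/2$.

A uniform $k$-set is the union of a uniform $(k-2)$-set and a uniform pair from its complement $S$. Put $s:=|S|=p-k+2$ and $Y_S:=\sum_{i\in S}x_i$. Averaging over the pair first, we get
$$|\kappa_k(\x)|\le\E_S\frac{|Y_S^2-s|}{s(s-1)}\le\frac2p\,\E_S\left[1+\frac{Y_S^2}s\right].$$
For a sum $Y$ of $s$ independent uniform signs, $\E e^{tY^2/s}\le(1-2t)^{-1/2}$ when $0\le t<1/2$. Another application of Jensen's inequality gives $\E_\U\exp(p|\kappa_k|/8)\le e^{1/4}\sqrt2<3$.

\section{Proof of Lemma \ref{frapprox}}\label{apfr}
For a function $h$ on the hypercube, let $\|h\|_{\mathbb A}$ be the sum of the absolute values of its coefficients in the basis of monomials, including the constant term. This norm is submultiplicative.

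Fix $\p_\J\in\cP^F$ and put $\psi:=\|\J\|_1-H_\J$. Then $\psi\ge0$, $\min\psi\le F$, and $\p_\J\propto e^{-\psi}$. For every $t\ge0$,
\begin{equation}\label{semigroup}
\|e^{-t\psi}\|_{\mathbb A}\le e^{-t\|\J\|_1}e^{t\|H_\J\|_{\mathbb A}}=1.
\end{equation}
Define
$$u:=\frac\psi{B+\psi},\qquad\varphi:=B\sum_{j=1}^lu^j=\psi\,(1-u^l),$$
and let $\J'$ be the couplings for which $\p_{\J'}\propto e^{-\varphi}$.

We first bound $\|\J'\|_1$. The Laguerre polynomials $\mathsf L_i$ satisfy
$$\int_0^\infty e^{-t}\mathsf L_i(t)^2\,dt=1,\qquad\int_0^\infty e^{-st}\mathsf L_i(t)\,dt=\frac{(s-1)^i}{s^{i+1}}\quad(s>0);$$
see \cite[Chapter V]{szego}. Taking $s=1+\psi/B$ gives
$$u^i(1-u)=\int_0^\infty e^{-t}\mathsf L_i(t)\,e^{-t\psi/B}\,dt.$$
By \eqref{semigroup} and the Cauchy--Schwarz inequality, $\|u^i(1-u)\|_{\mathbb A}\le1$. Summing over $0\le i<j$ gives $\|1-u^j\|_{\mathbb A}\le j$. Therefore $R:=\|\J'\|_1\le\|Bl-\varphi\|_{\mathbb A}\le Bl^2$.

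Next we compare $\p_\J$ with $\p_{\J'}$. Where $\psi\le B$, we have $u\le1/2$, and so $\varphi\ge\psi-B2^{-l}\ge\psi-1/n$. Where $\psi>B$, we have $u>1/2$, and so $\varphi\ge B(1-2^{-l})\ge B-1/n$. Since $2^pe^{-B}\le e^{-F}/n\le n^{-1}\sum_\x e^{-\psi(\x)}$, it follows that
$$\sum_\x e^{-\varphi(\x)}\le e^{1/n}\left(1+\frac1n\right)\sum_\x e^{-\psi(\x)}.$$
As $\varphi\le\psi$, we obtain $\p_{\J'}\ge e^{-2/n}\p_\J$ pointwise. Hence $\TV(\p_\J,\p_{\J'})\le2/n$.

Finally, we apply Maurey's method \cite{pisier} to $\J'$. If $R=0$, there is nothing to do. Otherwise, draw $m$ hyperedges independently with probabilities $|J'_\e|/R$, and let each draw of $\e$ add $\operatorname{sgn}(J'_\e)R/m$ to a coupling $J''_\e$ that starts at zero. Then $\E\J''=\J'$, and Hoeffding's lemma gives $\E Z(\J'')\le e^{R^2/(2m)}Z(\J')$. Therefore
$$\E\,\KL(\p_{\J'}\|\p_{\J''})=\E\log\frac{Z(\J'')}{Z(\J')}\le\frac{R^2}{2m}.$$
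By Pinsker's inequality, some realization $\p_{\J''}\in\cP_m$ is within $R/\sqrt m$ of $\p_{\J'}$. The triangle inequality completes the proof.

\end{document}
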